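# Bounds on the information lost or gained through noise correlations, for any time window and population size

Claude

*Autonomous unpublished manuscript*

## Abstract

The series expansion of Panzeri and Schultz separates the contributions of firing rates and correlations to the information in spike trains, but only while the whole population emits few spikes. We compare these contributions without that restriction. The relevant parameter is a correlation strength $\eta$. This is the integrated absolute noise correlation function, weighted by the peak firing rate, in the worst case over stimuli and over conditioning on a subsample of the spikes.

We prove that binned spike trains of strength $\eta$ carry at least as much Shannon information as independent Poisson neurons whose time-dependent rates are the true rates multiplied by $\max\{1-\eta,\,1/(1+3\eta)\}$. In particular, correlations remove at most a fraction $\eta$ of the rate information. This holds for every finite stimulus ensemble, number of cells and window length. The correlations may be of any order and may depend on the stimulus. The coefficient of $\eta$ is optimal for small $\eta$, the order $1/\eta$ is optimal for large $\eta$, and the conditioning in the definition cannot be omitted.

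We also prove a converse for weakly coupled networks with stimulus-independent couplings. If an explicit bound $\eta$ computed from the couplings is at most $1/10$, the information is at most that of Poisson neurons with rates multiplied by $e^{10\eta}$. For such networks the firing rates determine the information to relative accuracy $O(\eta)$, however many spikes are emitted.

## 1 Introduction

How much of the information in a population of spike trains is accounted for by the firing rates? Panzeri and Schultz (2001), extending Panzeri et al. (1999), answered this question to second order in the time window. Their first order term and their component 2a depend on the rates alone. Component 2b describes the interplay of signal and noise correlation, and component 2c describes stimulus modulation of the correlations.

The small parameter of that expansion is the total number of spikes, so its range shrinks as cells are added. Bezzi et al. (2002) found that for a dozen barrel cortex neurons it fails within roughly 10 ms. Later work has followed three routes.

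- Exact decompositions (Pola et al., 2003) hold for any window, but do not bound the size of their correlational terms.
- Expansions in the correlation coefficients (Mahuas et al., 2023; Kühn et al., 2025) reach longer windows or larger groups. They treat the signal correlation perturbatively as well, and come without error bounds.
- For thousands of cells, the information is computed in a model from which noise correlations have been removed (Li et al., 2026).

The last route raises the question of how much the removal can change the answer. For the signal-to-noise ratio of a pooled count, the answer is the factor $1+(C-1)c$, for $C$ cells with pairwise correlation $c$ (Zohary et al., 1994). There is a corresponding theory for Fisher information (Abbott and Dayan, 1999; Moreno-Bote et al., 2014). For the Shannon information about a general stimulus ensemble, we know of no such law.

A continuity argument will not supply one. In a large population even weak correlations make the true responses almost perfectly distinguishable from independent ones. They shift the response entropy and the noise entropy by amounts proportional to the number of spikes, whereas the information may be only a few bits.

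Here we prove a law of this kind. The information that correlations can destroy is controlled by the total effect of one spike upon the others. No condition is placed on the number of spikes, on the signal correlations, or on the ratios between the rates evoked by different stimuli.

Sections 2 and 3 define the information quantities and the correlation strength. Section 4 states the results and derives the identity on which they rest. Section 5 examines the assumptions, section 6 shows that the lower bound is sharp, and section 7 applies the results to standard models. Section 8 relates them to earlier work. The supporting estimates are proved in the appendices.

## 2 The information carried by spike trains and by their firing rates

Consider $C$ cells observed for a time $T$, with a resolution $\Delta t$ at which each bin holds at most one spike. A single index $i$ labels both the cell and the time of a bin. The response $X$ is the set of occupied bins, and $x+i$ denotes the set $x$ with bin $i$ added. The stimulus $S$ takes finitely many values $s$, with probabilities $P(s)>0$. Each value may be an entire stimulus history. Logarithms are natural.

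Let $I=I(S;X)$ be the full temporal information. Let $r_i(s)=P(i\in X|s)$, which is the post-stimulus time histogram multiplied by $\Delta t$. We compare $I$ with
$$
I_P(\beta)=I(S;Z),\qquad Z_i\sim\text{Poisson}(\beta r_i(s))\ \text{ independently, given } S=s. \tag{1}
$$
We call $I_P(1)$ the *rate information* and $\beta$ the *exposure*. The rate information includes all the timing information in the histograms and all the redundancy due to signal correlation.

Increments of exposure give conditionally independent observations. By the chain rule, $I_P$ is therefore non-decreasing and concave, with $I_P(0)=0$.

For a finite measure $\mu$ on the stimuli and a function $g\ge0$, write $\mu(g)=\sum_s\mu(s)g(s)$ and $\hat g=\mu(g)/\mu(1)$. Define
$$
\mathrm{Ent}_\mu(g)=\mu\Big(g\ln\frac g{\hat g}\Big)=\inf_{m>0}\ \mu\Big(g\ln\frac gm-g+m\Big). \tag{2}
$$
The last integrand is non-negative. Hence $\mathrm{Ent}_\mu(g)$ is homogeneous, non-decreasing and superadditive as a function of $\mu$. The first order term of the short-time series is $\sum_i\mathrm{Ent}_P(r_i)$.

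We shall use some standard properties of Poisson counts (Guo et al., 2008; Atar and Weissman, 2012). Let $e_i$ be a unit vector and put $D_iF(z)=F(z+e_i)-F(z)$. The derivative of $EF(Z)$ with respect to the mean of $Z_i$ is $ED_iF(Z)$. Consequently, if the means $g_i(s)$ vary smoothly with a parameter $v$,
$$
\frac{d}{dv}I(S;Z)=\sum_z\sum_i\mu_z\Big(\frac{dg_i}{dv}\ln\frac{g_i}{\hat g_i}\Big). \tag{3}
$$
Here $\mu_z(s)=P(s,z)$, and $\hat g_i$ is the mean under $\mu_z$. Raising the means linearly from zero and using superadditivity gives
$$
I(S;Z)\le\sum_i\mathrm{Ent}_P(g_i). \tag{4}
$$

## 3 Conditional correlation functions

Keep each spike of $X$ independently with probability $p<1$, and call the resulting subsample $Y_p$. Write $u=1-p$ throughout. Then
$$
P(Y_p=y|s)=p^{|y|}\,\Omega(y|s),\qquad \Omega(y|s)=\sum_{x\supseteq y}P(x|s)\,u^{|x|-|y|}.
$$
For stimuli with $\Omega(y|s)>0$, define the conditional rate $c_i$ and the conditional scaled noise correlation $\gamma_{ij}$ by
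$$
c_i(y;s)=\frac{\Omega(y+i|s)}{\Omega(y|s)},\qquad c_i(y+j;s)=c_i(y;s)\,[1+\gamma_{ij}(y;s)]. \tag{5}
$$
We set $c_i=0$ for $i\in y$, and $\gamma_{ij}=0$ when $c_ic_j=0$. The matrix $\gamma$ is symmetric, and $\gamma_{ii}=-1$ whenever $c_i>0$.

As $p$ increases, $c_i$ is the rate at which a spike appears in bin $i$ of the subsample. At $p=0$ and $y=\emptyset$ we have $c_i=r_i$, and $\gamma_{ij}$ is the scaled correlation density of Panzeri and Schultz.

**Definition.** For given $p$ and $y$, put $R_j=\max_sc_j$ and $w_{ij}=\max_s|\gamma_{ij}|$. The population has *correlation strength at most* $\eta$ if
$$
\sum_jw_{ij}R_j\le\eta\qquad\text{for all } i,\ p,\ y. \tag{6}
$$

Thus $\eta$ is a firing rate times a correlation integrated over lags and cells. It need not grow with $C$ or $T$. The term $j=i$ shows that $c_i\le\eta$. The case $p=0$, $y=\emptyset$ shows that every weighted spike count has at most $1+\eta$ times its Poisson variance. So $1+\eta$ is a conditional version of the factor of Zohary et al.

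Condition (6) can be checked from the response probabilities alone when the interactions are weak. Suppose that, for each stimulus, deleting a spike from a possible response leaves a possible response. For possible $x$, let
$$
b_i(x;s)=P(x+i|s)/P(x|s)
$$
be the odds of a spike in bin $i$ given all the other bins, with $b_i=0$ for $i\in x$.

We call the population *weakly coupled* if there are numbers $\rho_i>0$ and $f_{ij}=f_{ji}\in[0,\bar f]$, with $f_{ii}=1$, such that
$$
b_i(x;s)\le\rho_i,\qquad |b_i(x+j;s)-b_i(x;s)|\le f_{ij}\,b_i(x;s),\qquad \sum_jf_{ij}\rho_j\le\varepsilon<\frac1{2+\bar f}. \tag{7}
$$
These inequalities are required for all stimuli and all possible $x$ and $x+j$. The interactions need not be pairwise.

**Proposition 1.** *Under (7), we have $c_i\le\rho_i$ and $|\gamma_{ij}|\le W_{ij}$ for all $p,y,s$. Here $W$ is a symmetric matrix depending only on the constants in (7), and*
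$$
\sum_jW_{ij}\rho_j\le\eta:=\frac{\varepsilon e^{\varepsilon}}{1-(2+\bar f)\varepsilon}. \tag{8}
$$
*In particular, the correlation strength is at most this $\eta$.*

The proof is in Appendix B.

## 4 Analytical results

**Theorem 1.** *If the correlation strength is at most $\eta$, then for every choice of the stimulus probabilities*
$$
I\ \ge\ I_P(\beta_\eta)\ \ge\ \beta_\eta\,I_P(1),\qquad \beta_\eta=\max\Big\{1-\eta,\ \frac1{1+3\eta}\Big\}. \tag{9}
$$

The first inequality remains informative near the ceiling $H(S)$. Whenever the Poisson population at exposure $\beta_\eta$ leaves little uncertainty about the stimulus, so does the real one.

No upper bound in terms of $I_P$ can hold in the same generality, because stimuli with identical rates may be distinguished by their correlations. Such a bound does hold when the stimulus changes only the drive to each bin.

**Theorem 2.** *Suppose that*
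$$
P(x|s)\propto M(x)\prod_{i\in x}\lambda_i(s), \tag{10}
$$
*where $\lambda_i(s)>0$ and the interaction weight $M\ge0$ does not depend on $s$. Suppose that (7) holds and that the number $\eta$ in (8) is at most $1/10$. Then for every choice of the stimulus probabilities*
$$
I_P(1-\eta)\ \le\ I\ \le\ I_P(e^{10\eta}).
$$
*In particular, $(1-\eta)I_P(1)\le I\le e^{10\eta}I_P(1)$.*

We prove Theorem 1 here, and the upper bound of Theorem 2 in Appendix C.

### Exchanging Poisson spikes for real ones

We reveal the real spikes gradually while withdrawing a supply of artificial ones. Let $\beta(p)$ be a smooth function which is positive for $p<1$ and has $\beta(1)=0$. Given $S=s$ and $Y_p=y$, draw independent Poisson counts $Z_i$ with means $\beta c_i(y;s)$. Put
$$
H(p)=H(S\,|\,Y_p,Z).
$$
Since the $c_i$ are bounded, the joint distribution converges in total variation at both ends of the interval. Therefore
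$$
H(0)=H(S)-I_P(\beta(0)),\qquad H(1)=H(S)-I. \tag{11}
$$

Let $a_s(y)=P(S=s,Y_p=y)$, and let a prime denote $d/dp$. The definition of $\Omega$ gives $\Omega'(y)=-\Omega(y)\sum_jc_j(y)$. Also $a_s(y+j)=p\,a_s(y)c_j(y;s)$ for $j\notin y$. Hence
$$
a_s'(y)=\sum_{j\in y}a_s(y-j)\,c_j(y-j;s)-a_s(y)\sum_jc_j(y;s),\qquad c_i'=-c_i\sum_jc_j\gamma_{ij}. \tag{12}
$$

We now suppress the argument $y$ where possible. Write $\mu_z(s)=P(s,y,z)$ and $\ell^y_s(z)=-\ln P(s|y,z)$. Explicitly,
$$
\ell^y_s(z)=\psi(z)-\ln a_s+\beta\sum_ic_i(s)-\sum_iz_i\ln c_i(s),
$$
$$
\psi(z)=\ln\sum_sa_s\,e^{-\beta\sum_ic_i(s)}\prod_ic_i(s)^{z_i}.
$$
It follows that
$$
D_i\psi(z)=\ln\frac{\mu_z(c_i)}{\mu_z(1)},\qquad D_iD_j\psi(z)=\ln\frac{\mu_z(c_ic_j)\,\mu_z(1)}{\mu_z(c_i)\,\mu_z(c_j)}. \tag{13}
$$
The second expression is $\ln(1+\nu_{ij})$, where $\nu$ is the signal correlation of Panzeri and Schultz evaluated under the posterior.

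Let $E_s^{j,v}$ denote expectation over Poisson counts with means $\beta c_i(1+v\gamma_{ij})$, and write $E_s$ when $v=0$. The case $v=1$ is the distribution of $Z$ after spike $j$ has been revealed. By (13),
$$
\sum_sa_sc_i\,E_sD_i\ell^y_s(Z)=-\mathcal E_i(y),\qquad \mathcal E_i(y):=\sum_z\mathrm{Ent}_{\mu_z}(c_i). \tag{14}
$$
Put $\mathcal E=\sum_{y,i}\mathcal E_i(y)\ge0$.

Terms with a zero prefactor are omitted throughout, and all remaining logarithms are finite. For $0<p<1$ the support of $(S,Y_p,Z)$ does not depend on $p$. On that support $\ell$ grows at most linearly in $z$, locally uniformly in $p$.

We may therefore differentiate $H=\sum_{y,s}a_sE_s\ell_s^y(Z)$ term by term. The derivative of $\ell$ itself contributes nothing, because posterior probabilities sum to one. From (12),
$$
H'=\sum_{y,s}a_s\Big\{\sum_jc_j\big[E_s^{j,1}\ell_s^{y+j}(Z)-E_s\ell^y_s(Z)\big]+\sum_ic_i\Big(\beta'-\beta\sum_jc_j\gamma_{ij}\Big)E_sD_i\ell^y_s(Z)\Big\}. \tag{15}
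$$

Consider an observer who treats a newly revealed spike $j$ as one more Poisson spike. This observer uses $\ell^y_s(z+e_j)$ in place of $\ell^{y+j}_s(z)$, at a cost
$$
K=\sum_{y,s,j}a_sc_j\,E_s^{j,1}\big[\ell^y_s(Z+e_j)-\ell_s^{y+j}(Z)\big]. \tag{16}
$$
For fixed $y,j,z$, the weights of the stimuli in this sum are proportional to $P(s|y+j,z)$. So $K$ is a weighted sum of relative entropies, and $K\ge0$.

Taylor's formula in $v$ gives
$$
\begin{aligned}
E_s^{j,1}\ell^y_s(Z+e_j)={}&E_s\ell^y_s(Z+e_j)+\beta\sum_ic_i\gamma_{ij}E_sD_i\ell^y_s(Z+e_j)\\
&+\beta^2\int_0^1(1-v)\sum_{i,k}c_ic_k\gamma_{ij}\gamma_{kj}\,E_s^{j,v}D_iD_k\psi(Z+e_j)\,dv .
\end{aligned}
$$
We insert this and (16) into (15), and use (14) together with $D_i\ell^y_s(z+e_j)-D_i\ell^y_s(z)=D_iD_j\psi(z)$. The result is the exact identity
$$
H'=-(1+\beta')\,\mathcal E-K+Q, \tag{17}
$$
where
$$
\begin{aligned}
Q={}&\beta\sum_{y,s,i,j}a_sc_ic_j\gamma_{ij}\,E_sD_iD_j\psi(Z)\\
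&+\beta^2\int_0^1(1-v)\sum_{y,s,i,j,k}a_sc_ic_jc_k\gamma_{ij}\gamma_{kj}\,E_s^{j,v}D_iD_k\psi(Z+e_j)\,dv .
\end{aligned} \tag{18}
$$

Appendix A proves the estimate
$$
|Q|\le\phi(\beta\eta)\,\mathcal E,\qquad \phi(x)=2x+\tfrac12(e^{2x}-1-2x). \tag{19}
$$
The harm done by correlations is thus bounded by a multiple of $\mathcal E$, the rate at which further exposure would add information. We can offset it by withdrawing the Poisson spikes more slowly than we reveal the real ones.

### Proof of Theorem 1

By (17) and (19), $H$ is non-increasing provided that $1+\beta'\ge\phi(x)$, where $x=\beta\eta$. For $0\le x\le1/3$,
$$
\phi(x)\le2x+x^2e^{2x}\le2x+2x^2\le3x .
$$

If $\eta<1$, take $\beta=u-\eta u^2$. Then $x=\eta u-\eta^2u^2\le1/4$, and
$$
1+\beta'=2\eta u=2x+2\eta^2u^2\ge2x+2x^2 .
$$

For any $\eta$, take $\beta=u/(1+3\eta u)$. Then $x<1/3$, and
$$
1+\beta'=1-(1-3x)^2\ge3x .
$$

In both cases (11) gives $I\ge I_P(\beta(0))$. The two values of $\beta(0)$ are $1-\eta$ and $1/(1+3\eta)$. The second inequality in (9) follows from the concavity of $I_P$. ∎

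### The components of the information in long windows

Now take $\beta=1-p$, and define
$$
I_b=-\int_0^1Q\,dp,\qquad I_c=\int_0^1K\,dp .
$$

**Theorem 3.** *If the correlation strength is at most $\eta$, then*
$$
I=I_P(1)+I_b+I_c,\qquad I_c\ge0,\qquad |I_b|\le\phi(\eta)\,I .
$$

*Proof.* The equality is the integral of (17). By superadditivity, $\mathcal E\le\sum_{y,i}\mathrm{Ent}_{a(y)}(c_i)$. Differentiating $H(S|Y_p)$ by means of (12) shows that the right side equals $dI(S;Y_p)/dp$. Hence $\int_0^1\mathcal E\,dp\le I$, and (19) bounds $I_b$. ∎

To identify the terms, retain only the lowest order in the firing probabilities. Then $I_b$ and $I_c$ become, respectively,
$$
-\frac12\sum_{i,j}\langle r_ir_j\gamma_{ij}\rangle_s\ln(1+\nu_{ij}),\qquad \frac12\sum_{i,j}\mathrm{Ent}_{Pr_ir_j}(1+\gamma_{ij}).
$$
These are components 2b and 2c. Theorem 3 continues them to any number of spikes, and shows that the first stays a small fraction of the whole when $\eta$ is small.

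## 5 Limitations

**Assumption 1.** The stimuli are finite in number and the responses are binned. The bounds depend on the number of stimuli and on $\Delta t$ only through $\eta$. They are uniform as $\Delta t\to0$ if the conditional firing probabilities are of order $\Delta t$ and the correlation functions have an integrable bound. Spikes locked together with perfect precision give $\eta=\infty$. Such locking is also excluded from the short-time expansion.

**Assumption 2.** Condition (6) is a worst case over subsamples, including improbable ones. Ordinary cross-correlograms measure only the case $p=0$, $y=\emptyset$. In practice the rest must come from a model, for instance through Proposition 1. Some assumption beyond the correlograms is unavoidable.

**Proposition 2.** *There is a sequence of populations for which $\max_i\sum_jw_{ij}R_j$, evaluated at $p=0$ and $y=\emptyset$, tends to zero, while $I/I_P(1)$ also tends to zero.*

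*Proof.* For a large integer $d$, take $\lceil e^{d/20}\rceil$ equiprobable stimuli, with one group of $d^2$ bins for each. Under stimulus $s$, group $s$ is active. Every other group is active independently with probability $\delta=e^{-\sqrt d}$. Given these states, bins fire independently, with probability $2/d$ in active groups and $1/d$ in the others.

The unconditional $\gamma_{ij}$ is zero between groups, and lies in $[0,\delta]$ for distinct bins within a group. So the sum in question is at most $2/d+2d\delta$, which tends to zero.

Given $s$, the group states have relative entropy $\ln(1/\delta)$ with respect to independent Bernoulli($\delta$) states. By data processing, $I\le\ln(1/\delta)=\sqrt d$.

In the Poisson population, the total count of group $s$ has mean $2d$, and the other totals have means at most $1.1d$. By the Chernoff bound, each falls on the wrong side of $1.5d$ with probability at most $e^{-0.06d}$. A union bound and Fano's inequality give $I_P(1)=(1-o(1))\,d/20$. ∎

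**Assumption 3.** Theorem 2 additionally requires the form (10) and weak coupling. Its constant 10 has not been optimised, and we make no claim that it is sharp.

## 6 Shared gain and the sharpness of the lower bound

**Proposition 3.** *(i) For every $\kappa\in(0,1)$ there are populations of arbitrarily small strength $\eta$ with $I<(1-\kappa\eta)I_P(1)$.*

*(ii) There is an absolute constant $B$ such that, for every $\eta>0$, some population of strength at most $\eta$ has $I<I_P(B/\eta)$.*

Both examples consist of $n$ bins which fire independently with a common random probability $q$. By (5), for $i\notin y$ the rate $c_i$ is the mean of $q/(1-pq)$ given $s$ and the subsample. For distinct $i,j\notin y$, $\gamma_{ij}$ is the squared coefficient of variation of the same variable. For a variable confined to $[o_-,o_+]$, this is at most $(o_+-o_-)^2/(4o_+o_-)$.

**Case 1, small $\eta$.** Let $q=Ge^h/n$. The gain $G=1\pm\sigma$ and the stimulus $h=\pm\delta$ are independent, each with equiprobable signs. Let $\delta\to0$ and then $n\to\infty$. The resulting bound on the strength tends to $\sigma^2/(1-\sigma)$.

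As $\delta\to0$, each information equals $\delta^2/2$ times the corresponding Fisher information at $h=0$, up to $o(\delta^2)$. For the Poisson population the Fisher information is 1.

For the real population, the score is the conditional mean of $(N-G)/(1-G/n)$ given the total count $N$. As $n\to\infty$, $N$ becomes Poisson with mean $G$, and the Fisher information tends to
$$
E\big(E[N-G\,|\,N]^2\big)=1-E\,\mathrm{Var}(G|N).
$$
As $\sigma\to0$, the posterior probabilities of the two gains tend to $1/2$. So this limit is $1-\sigma^2+o(\sigma^2)$, which proves (i).

**Case 2, large $\eta$.** Let $\Lambda=\eta/7$, $n\ge6\Lambda$ and $q=G\Lambda/n$. Take two equiprobable stimuli, with $G$ uniform on $\{1,2\}$ under the first and on $\{2,3\}$ under the second. Then $q/(1-pq)$ lies in $[\Lambda/n,6\Lambda/n]$. Hence $|\gamma_{ij}|\le25/24$, and the strength is at most $7\Lambda=\eta$.

Data processing gives $I\le I(S;G)=\frac12\ln2$. On the other hand, $I_P(\beta)$ is the information in a Poisson count with mean $1.5\beta\Lambda$ or $2.5\beta\Lambda$. This exceeds $\frac12\ln2$ once $\beta\Lambda$ is larger than an absolute constant, which proves (ii). ∎

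For $C$ cells with identical rates, $I_P(\beta)$ is the information in the pooled spikes of $\beta C$ independent cells. If $\eta=cC$, Theorem 1 guarantees the information of $C/(1+3cC)$ such cells. Up to a constant, the saturation described by Zohary et al. is therefore the worst that can happen to the Shannon information under (6).

## 7 Maximum entropy models and refractoriness

**Couplings between cells.** Consider the stimulus-dependent pairwise model (Granot-Atedgi et al., 2013), with couplings across both cells and time:
$$
P(x|s)\propto\exp\Big(\sum_{i\in x}h_i(s)+\sum_{\{i,j\}\subseteq x}J_{ij}(s)\Big).
$$
For $i\ne j$ we may take $f_{ij}=\max_s|e^{J_{ij}(s)}-1|$, and for $\rho_i$ the largest conditional odds of firing. If (7) holds, Theorem 1 applies with the $\eta$ of (8). If moreover $J$ does not depend on $s$ and $\eta\le1/10$, Theorem 2 applies. The fields $h_i(s)$ enter only through the bound on the odds, so the tuning may be arbitrarily sharp and arbitrarily redundant.

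**Refractoriness.** Suppose that the cells are conditionally independent. Each fires in bin $i$ with probability $q_i(s)\in(0,q]$, unless it has fired in the preceding $L$ bins.

Multiplying the probabilities along a spike train gives the form (10). The weight $M$ is the indicator that no refractory period is violated, and
$$
\lambda_i=q_i\Big/\prod_{k=i}^{i+L}(1-q_k),
$$
with the product cut off at the end of the window. We may take $f_{ij}=1$ for bins of the same cell at most $L$ apart, and $f_{ij}=0$ otherwise. Hence $\bar f=1$ and
$$
\varepsilon=\frac{(2L+1)\,q}{(1-q)^{L+1}}\ \longrightarrow\ 2r_{\max}\tau\,e^{r_{\max}\tau}\qquad(\Delta t\to0),
$$
where $\tau$ is the refractory period and $r_{\max}$ the largest free firing rate.

For $\tau=2$ ms and $r_{\max}=20$ spikes/s, (8) gives $\eta<0.13$. At fine resolution, such a population retains at least 87% of its rate information, whatever the stimuli, the number of cells or the duration.

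## 8 Discussion

We have shown that the relative loss of information through noise correlations is bounded in terms of the strength $\eta$ alone. In weakly coupled networks with fixed couplings the relative gain is bounded too.

This gives a different reading of the failure of the short-time series in large populations. For those networks, the series can fail even though the rates continue to account for the information to relative accuracy $O(\eta)$. The redundancy due to signal correlation has to be kept to all orders, which is what $I_P$ does. That quantity needs only single-cell histograms, and can be evaluated by sampling, as Li et al. (2026) do for independent binary neurons.

The closest earlier results are the expansions of Panzeri and Schultz (2001), DeWeese (1996) and Mahuas et al. (2023). These estimate the sign and size of the correlational correction, which our bounds do not, but they offer no guarantee that is uniform in the population and the stimuli. The theorems of Hu et al. (2014) concern linear readouts, linear Fisher information and Gaussian mutual information. Bounds built from pairwise distances between response distributions (Haussler and Opper, 1997) apply to general ensembles. Their upper and lower versions use different distances, so they do not directly give a factor tending to one.

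Several ingredients of the proof are borrowed.

- An inequality between informations that holds for every input distribution is the "more capable" relation of Körner and Marton (1977).
- Trading one channel for a decoupled one along a chosen path is the interpolation method of Guerra and Toninelli (2002), in a form close to that of Barbier and Macris (2019).
- Revealing spikes by thinning is the negative-fields localisation of Chen and Eldan (2022), and (6) is a relative of spectral independence (Anari et al., 2020). Those tools control variances and relative entropies under a single weakly dependent distribution.

Here the response distribution is a mixture over stimuli and may be arbitrarily dependent. The new steps that handle this are the use of conditional rates for the Poisson spikes, and the estimate (19).

Three questions remain open. The best exposure at intermediate $\eta$ is not determined. It would be useful to replace the worst case in (6) by an average over subsamples. Finally, our bounds concern an ideal observer, and we have not shown that a decoder which ignores the correlations attains them.

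## Appendix A

Here we prove (19). The main step bounds signal correlation by single-spike information, with no lower bound on the rates.

**Lemma.** *If $0\le g\le A$ and $0\le h\le B$, then for every finite measure $\mu$,*
$$
\mu(gh)\,\Big|\ln\frac{\mu(gh)\,\mu(1)}{\mu(g)\,\mu(h)}\Big|\le B\,\mathrm{Ent}_\mu(g)+A\,\mathrm{Ent}_\mu(h). \tag{A.1}
$$
*The left side is taken to be zero if $\mu(gh)=0$.*

*Proof.* By homogeneity, assume $\mu(1)=1$. Convexity of $x\ln x-x^2/(2A)$ on $[0,A]$ gives
$$
\mathrm{Var}_\mu(g)\le2A\,\mathrm{Ent}_\mu(g). \tag{A.2}
$$
Rescale so that $A=B=1$, and put $m=\mu(g)$, $n=\mu(h)$, $k=\mu(gh)$.

If $k\le mn$, then
$$
k\ln(mn/k)\le mn-k\le\tfrac12(\mathrm{Var}_\mu\, g+\mathrm{Var}_\mu\, h),
$$
and (A.2) gives the result.

For $k\ge mn$, consider the continuous function
$$
\Theta(m,n,k)=k\ln k+(m-k)\ln m+(n-k)\ln n
$$
on the convex set $0\le k\le\min(m,n)$. In the interior, its second derivative in the direction $(m\xi,n\zeta,k\omega)$ is
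$$
k(\omega-\xi-\zeta)^2+m\xi^2+n\zeta^2-2k\xi\zeta .
$$
This is non-negative because $k^2\le mn$, so $\Theta$ is convex. Since $\Theta(g,h,gh)=g\ln g+h\ln h$, Jensen's inequality gives
$$
k\ln\frac k{mn}+m\ln m+n\ln n\le\mu(g\ln g+h\ln h),
$$
which is (A.1). ∎

Fix $y$. By (13), the lemma and (6), its contribution to the first line of (18) has absolute value at most
$$
\beta\sum_{i,j}w_{ij}(R_j\mathcal E_i+R_i\mathcal E_j)\le2\beta\eta\sum_i\mathcal E_i. \tag{A.3}
$$

For the second line, fix $j$ and $v$. The density of $E_s^{j,v}$ with respect to $E_s$ is
$$
e^{-v\beta\sum_lc_l\gamma_{lj}}\prod_l(1+v\gamma_{lj})^{z_l}\ \le\ e^{v\beta\eta}\,V(z),\qquad V(z)=\prod_l(1+vw_{lj})^{z_l}.
$$
The bound does not depend on $s$. The measure $\mu_zc_j$ is proportional to $\mu_{z+e_j}$ and is at most $R_j\mu_z$. Applying the lemma to it, and then monotonicity, gives
$$
\sum_sa_sc_ic_jc_k\,E_s^{j,v}|D_iD_k\psi(Z+e_j)|\le e^{v\beta\eta}R_j\sum_zV(z)\big[R_k\mathrm{Ent}_{\mu_z}(c_i)+R_i\mathrm{Ent}_{\mu_z}(c_k)\big].
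$$

To remove the weight $V$, use multi-index notation to write $V(z)=\sum_{n\le z}\binom zn(vw_{\cdot j})^n$. The Poisson form of $\mu_z$ gives
$$
\binom zn\mu_z=\frac{(\beta c)^n}{n!}\,\mu_{z-n}\le\frac{(\beta R)^n}{n!}\,\mu_{z-n}.
$$
By homogeneity and monotonicity,
$$
\sum_zV(z)\,\mathrm{Ent}_{\mu_z}(c_i)\le e^{v\beta\sum_lw_{lj}R_l}\,\mathcal E_i\le e^{v\beta\eta}\,\mathcal E_i .
$$

Two uses of (6) give
$$
\sum_{i,j,k}w_{ij}w_{kj}R_j(R_k\mathcal E_i+R_i\mathcal E_k)\le2\eta^2\sum_i\mathcal E_i .
$$
With $x=\beta\eta$, the contribution of $y$ to the second line of (18) therefore has absolute value at most
$$
2x^2\int_0^1(1-v)e^{2vx}\,dv\ \sum_i\mathcal E_i=\tfrac12(e^{2x}-1-2x)\sum_i\mathcal E_i .
$$
Adding (A.3) and summing over $y$ proves (19).

## Appendix B

Here we prove Proposition 1. The argument is a weighted version of the comparison method of Dobrushin (1970). The weight is needed because the change in $c_i$ must be bounded relative to $c_i$ itself, which may be very small.

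Fix $s$, $p$ and a possible $y$. Let $\pi_y(x)=P(x|s)u^{|x|-|y|}/\Omega(y|s)$ for $x\supseteq y$. By (5),
$$
c_i(y)=\sum_x\pi_y(x)\,b_i(x)\le\rho_i .
$$
The distribution $\pi_y$ is the unique stationary law of a chain in which spikes outside $y$ die at rate 1, and a spike is born in bin $k$ at rate $ub_k(x)$.

**The coupling.** Fix $i$, and fix $j\notin y$ with $y+j$ possible. Run the chains for $\pi_y$ and $\pi_{y+j}$ together in a stationary state, calling their configurations $A$ and $A'$.

Each bin $k$ has a common death clock of rate 1, and a common birth clock of rate $\rho_k$ with uniform marks in $[0,1]$. A chain accepts a birth if the mark is below its own value of $ub_k/\rho_k$. Deaths in $y$ are ignored by both chains, and deaths at $j$ are ignored by $A'$.

Let $\mathcal D$ be the symmetric difference of $A$ and $A'$, and put
$$
U=(A\setminus y)\cup(A'\setminus(y+j)),\qquad \Pi=\prod_{l\in U}(1+f_{il}).
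$$
A bin $l$ can belong to $U$ only if its last clock to ring was the birth clock. These events are independent, with probabilities at most $\rho_l$. Hence $E\Pi\le e^\varepsilon$.

By (7), $b_i(A)\ge b_i(y)\big(1-\sum_{l\in A\setminus y}f_{il}\big)$. Taking expectations,
$$
c_i(y)\ge(1-\varepsilon)\,b_i(y). \tag{B.1}
$$

Pass from $A$ to $A'$ one spike at a time, making the deletions first and inserting $j$ last if it is needed. All intermediate responses are possible. At each step the smaller one lies between $y$ and $y\cup U$. So (7) gives
$$
|b_i(A')-b_i(A)|\le b_i(y)\,\Pi\sum_{l\in\mathcal D}f_{il},\qquad |b_k(A')-b_k(A)|\le\rho_k\sum_{l\in\mathcal D}f_{kl}\quad\text{for all }k. \tag{B.2}
$$

**The disagreements.** For $k\ne j$, let $\Phi_k=E[\Pi\,1_{k\in\mathcal D}]$, and set $\Phi_j=e^\varepsilon$. For $k\neq j$, the variable $\Pi\,1_{k\in\mathcal D}$ changes as follows.

- A death at $k$ sets it to zero.
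- Births in other bins increase it at a relative rate of at most $\sum_lf_{il}\rho_l\le\varepsilon$.
- Bin $k$ enters $\mathcal D$ at a rate of at most $|b_k(A')-b_k(A)|$. The variable then takes a value of at most $(1+\bar f)\Pi$.

No other transition increases it. Stationarity and (B.2) therefore give
$$
\Phi_k\le\alpha\rho_k\sum_lf_{kl}\Phi_l\quad(k\ne j),\qquad \alpha=\frac{1+\bar f}{1-\varepsilon}.
$$
Let $\rho$ denote the diagonal matrix with entries $\rho_k$. Then $\Phi\le e^\varepsilon e_j+\alpha\rho f\Phi$. The column sums of $\alpha\rho f$ are at most $\alpha\varepsilon<1$, so
$$
\Phi\le e^\varepsilon\sum_{n\ge0}(\alpha\rho f)^ne_j .
$$

By (B.2), $|c_i(y+j)-c_i(y)|\le b_i(y)(f\Phi)_i$. Combining this with (B.1) yields $|\gamma_{ij}|\le W_{ij}$, where
$$
W=\frac{e^\varepsilon}{1-\varepsilon}\sum_{n\ge0}\alpha^nf(\rho f)^n .
$$
This matrix is symmetric, and $\sum_jW_{ij}\rho_j\le\varepsilon e^\varepsilon/[(1-\varepsilon)(1-\alpha\varepsilon)]$. That is (8). ∎

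## Appendix C

Here we prove the upper bound in Theorem 2. We first compare the conditional rates $c_i$ with the odds $b_i$. We then repeat the interpolation, with Poisson spikes generated from the odds.

**Rates and odds.** Fix $p$ and a possible $y$. Under (10), $b_i=\lambda_iM(y+i)/M(y)$ for $i\notin y$. Bins with $b_i=0$ have $b_i=c_i=0$ for all stimuli, and we omit them. For the others,
$$
c_i=\lambda_i\frac{N(y+i)}{N(y)}=:b_ie^{\theta_i},\qquad N(y)=\sum_{x\supseteq y}M(x)\prod_{k\in x\setminus y}u\lambda_k .
$$
Since $\lambda_k\,\partial\ln N(y)/\partial\lambda_k=uc_k(y)$, we have
$$
\lambda_k\,\partial\theta_i/\partial\lambda_k=uc_k\gamma_{ik}.
$$

Condition (7) holds along the whole segment joining the drives of any two stimuli, so Proposition 1 applies there too. The function $\theta_i$ depends only on $u\lambda$ and vanishes at $u=0$. Integrating $\partial\theta_i/\partial u=\sum_kc_k\gamma_{ik}$, and then integrating $\partial\theta_i/\partial b_k=ue^{\theta_k}\gamma_{ik}$ along the segment, gives
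$$
|\theta_i|\le\eta,\qquad |\delta\theta_i|\le e^\eta\sum_kW_{ik}|\delta b_k|. \tag{C.1}
$$
Here $\delta$ denotes the difference between the values for two stimuli.

For $0\le v\le1$, let $g_i=b_ie^{v\theta_i}$, so that $g_i\le\rho_i$. We claim that, for every finite measure $\mu$,
$$
\Big|\sum_i\mu\Big(\theta_ig_i\ln\frac{g_i}{\hat g_i}\Big)\Big|\le4\eta\sum_i\mathrm{Ent}_\mu(g_i). \tag{C.2}
$$

To prove this, assume $\mu(1)=1$ and put $\|\xi\|^2=\sum_i\xi_i^2/\rho_i$. By (C.1), (8) and the Cauchy–Schwarz inequality, $\|\rho\,\delta\theta\|\le\eta e^\eta\|\delta b\|$. From $b_i=g_ie^{-v\theta_i}$ we also have $|\delta b_i|\le e^\eta(|\delta g_i|+\rho_i|\delta\theta_i|)$. As $\eta\le1/10$, these combine to give
$$
\|\rho\,\delta\theta\|\le\frac{\eta e^{2\eta}}{1-\eta e^{2\eta}}\,\|\delta g\|\le\frac32\eta\,\|\delta g\| .
$$
Now average $\frac12\sum_i\delta g_i\,\delta\theta_i$ over two stimuli drawn independently from $\mu$. With (A.2), we obtain
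$$
\Big|\sum_i\mathrm{Cov}_\mu(g_i,\theta_i)\Big|\le\frac32\eta\sum_i\frac{\mathrm{Var}_\mu(g_i)}{\rho_i}\le3\eta\sum_i\mathrm{Ent}_\mu(g_i).
$$
Finally, $g_i\ln(g_i/\hat g_i)$ is the sum of $g_i-\hat g_i$ and a non-negative function with mean $\mathrm{Ent}_\mu(g_i)$. Since $|\theta_i|\le\eta$, (C.2) follows.

The sum on the left of (C.2) is the $v$-derivative of $\sum_i\mathrm{Ent}_\mu(g_i)$. Hence
$$
\sum_i\mathrm{Ent}_\mu(c_i)\le e^{4\eta}\sum_i\mathrm{Ent}_\mu(b_i). \tag{C.3}
$$

**The interpolation.** Let $\beta_0=e^{4\eta}/(1-\eta)$ and $\beta=\beta_0u$. Give $Z$ the means $\beta b_i(y;s)$, and define $H(p)$ and $\mu_z$ as in section 4.

Let $\mathcal H(a,g)$ be the total mass of $a$ times the conditional entropy of $S$ given Poisson counts with means $g$, when the prior is proportional to $a$. The odds do not depend on $p$, so the differentiation that led to (15) now gives
$$
H'=\sum_y\Big\{\sum_j\big[\mathcal H(ac_j,\beta b(y+j))-\mathcal H(ac_j,\beta b(y))\big]+\sum_{z,i}\big[\beta_0\mathrm{Ent}_{\mu_z}(b_i)-\mathrm{Ent}_{\mu_z}(c_i)\big]\Big\}.
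$$
Here we used $\sum_sa_sc_jE_s\ell^y_s(Z)=\mathcal H(ac_j,\beta b(y))+\sum_z\mathrm{Ent}_{\mu_z}(c_j)$.

The ratio $b_i(y+j)/b_i(y)$ does not depend on the stimulus and is at most $1+f_{ij}$. Counts with means $\beta b_i(y+j)$ can therefore be produced by adding to $Z$ further Poisson counts with means $\beta f_{ij}b_i(y)$, and then thinning by a stimulus-independent rule.

By data processing, and by (4) applied conditionally on $Z$, the first square bracket is at least
$$
-\beta\sum_{z,i}f_{ij}\,\mathrm{Ent}_{\mu_zc_j}(b_i)\ \ge\ -\beta_0\sum_{z,i}f_{ij}\rho_j\,\mathrm{Ent}_{\mu_z}(b_i).
$$
Summing over $j$, and using $\varepsilon\le\eta$ and (C.3), gives
$$
H'\ge(\beta_0-\beta_0\eta-e^{4\eta})\sum_{y,z,i}\mathrm{Ent}_{\mu_z}(b_i)=0 .
$$
So $I$ is at most the information in Poisson counts with means $\beta_0b_i(\emptyset;s)$.

**Return to the firing rates.** Take $p=0$ and $y=\emptyset$, so that $b_ie^{\theta_i}=r_i$. By (3) and (C.2), the information in Poisson counts with means $\beta_0e^{4\eta v}b_ie^{v\theta_i}$ is non-decreasing in $v$. Comparing $v=0$ with $v=1$,
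$$
I\le I_P\Big(\frac{e^{8\eta}}{1-\eta}\Big)\le I_P(e^{10\eta}).
$$
The remaining assertions of Theorem 2 follow from Proposition 1, Theorem 1 and the concavity of $I_P$. ∎
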